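# A GALOIS OBSTRUCTION TO UNIFORM QUADRATIC CONVERGENCE OF NEWTON-TYPE METHODS FOR NONDEGENERATE SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The nonsmooth Newton method converges quadratically at a nondegenerate solution of a semidefinite program even if strict complementarity fails. We determine when such a rate can hold uniformly for all nearby data. Let $k=n-\operatorname{rank}X^*-\operatorname{rank}S^*$. If $k\le1$, two Newton steps reduce the error quadratically with a uniform constant. If $k\ge2$, no method using a bounded number of arithmetic operations, comparisons, square roots and symmetric eigenvalue decompositions per step is even uniformly superlinear. For $k\ge3$, this remains true if radicals and roots of polynomials of degree below $(3^k-1)/2$ are also admitted. We further classify the Euclidean norms in which the projection onto the semidefinite cone can be computed by boundedly many operations of the first kind.

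**Keywords:** Semidefinite programs, Newton's method, strict complementarity, uniform convergence, weighted projections, Galois groups.

# 1 Introduction

Consider the semidefinite program

$$\min\ C\bullet X\quad\text{s.t.}\quad \mathcal AX=b,\ \ X\succeq0, \tag{1}$$

where $\mathcal A:\mathcal S^{n\times n}\to\mathbb R^m$ is linear. We write $d=(\mathcal A,b,C)$ for its data. The optimality conditions are

$$\mathcal A^T\lambda+S=C,\qquad \mathcal AX=b,\qquad X\succeq0,\ S\succeq0,\ XS=0. \tag{2}$$

The *deficiency* of a solution $(X^*,\lambda^*,S^*)$ is $k:=n-\operatorname{rank}X^*-\operatorname{rank}S^*$, so that strict complementarity means $k=0$.

Kanzow and Nagel [17] proved that a nonsmooth Newton method for (2) converges locally quadratically for every $k$, provided that a nondegeneracy condition holds. Their condition was later identified with the primal and dual nondegeneracy of [1], see [9, 14]. Modified Newton methods converge fast under weaker assumptions [4, 10, 13], and a superlinear interior-point method without strict complementarity is given in [19]. These convergence theorems concern one fixed problem.

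Strict complementarity holds for almost all data [1]. One therefore usually meets a problem that is *close* to violating it, and a local rate helps with such problems only if its constants are uniform in the data. Uniformity is also needed for warm starts and for time-varying programs, where the analysis in [6] assumes strict complementarity. For polyhedral constraints there is no difficulty. The Josephy–Newton method is uniformly quadratic near a strongly regular solution [11], and each of its subproblems can be solved by finitely many arithmetic operations. For (1), however, that subproblem is (1) itself.

We settle the question of uniformity at every nondegenerate solution. The methods under consideration may use, in each step, any bounded number of linear systems, symmetric eigenvalue problems, and linear or convex quadratic programs, of any fixed size. Uniformity refers to a neighbourhood of all the data $(\mathcal A,b,C)$.

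* If $k\le1$, two steps of the method from [17] are uniformly quadratic. If $k\ge2$, no method of this class is uniformly superlinear (Theorem 5.3).
* If $k\ge3$, radicals do not help, and neither do nonsymmetric eigenvalue problems of order below $(3^k-1)/2$ (Theorem 5.4).
* If $k\ge2$ and the only built-in constants are $0$ and $1$, then improving the accuracy uniformly from $\varepsilon$ to $\varepsilon^2$ costs $\Omega(\log\log(1/\varepsilon))$ operations (Theorem 5.5). For fixed $n$, this is the order of the cost of solving the problem from scratch [22].

The obstruction comes from projecting onto the semidefinite cone in a weighted norm. Higham [16] gives a formula for the norms $\|P^{1/2}YP^{1/2}\|$ and observes that none is known for entrywise weights. We show that his norms, modified by a trace term, are the only Euclidean norms that admit a formula in the above operations (Theorem 4.4).

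Galois theory has been used before to exclude exact formulas for optimization problems [3, 21] and generally convergent rational iterations [12]. Nonreal conjugates serve as an obstruction to geometric constructions in [2]. Such results do not restrict local rates, since Newton's method is quadratic at a simple root regardless of the Galois group. The new point is that a *uniform* rate produces an exact formula after a passage to the limit, and that the Galois obstruction survives this limit.

Section 2 describes the methods, and Section 3 reduces (2) to a complementarity problem of order $k$. Section 4 studies formulas for the reduced problem. The convergence results are proved in Section 5 and illustrated in Section 6. Section 7 discusses their scope.

We write $A\bullet B=\operatorname{tr}(AB)$ on the space $\mathcal S^{n\times n}$ of symmetric matrices and $\|\cdot\|$ for Euclidean and Frobenius norms. The superscript $T$ also denotes adjoints. The positive and negative parts of a symmetric matrix are written $Z=Z_+-Z_-$. We use the following facts from [5]: a semialgebraic function of $s$ has a Puiseux expansion as $s\downarrow0$, and if it is positive, it exceeds some power $s^a$ for small $s$.

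# 2 Newton-Type Methods

With $w=(Z,\lambda)$, $X=Z_+$ and $S=Z_-$, the conditions (2) become

$$F(d,w):=\big(\mathcal A^T\lambda+Z_--C,\ \mathcal AZ_+-b\big)=0. \tag{3}$$

**Algorithm 2.1**

(S.0) Select $w^0$ and put $j:=0$.

(S.1) Select $H^j$ from the B-subdifferential of $F(d,\cdot)$ at $w^j$.

(S.2) Put $w^{j+1}:=w^j-(H^j)^{-1}F(d,w^j)$, increase $j$, and return to (S.1).

Since $X+S-|X-S|=2\big(X-(X-S)_+\big)$, this is the method of [17] written in the variables $(X-S,\lambda)$. We compare it with all methods of the following kind.

**Definition 2.2** *A* spectral program *is a finite computation tree with real inputs and finitely many real constants. Each node*

*(a) performs an arithmetic operation, or*

*(b) branches on the sign of a computed number, or*

*(c) returns, in increasing order, the roots of a computed monic polynomial all of whose roots are real.*

*For $\delta\ge5$, a $\delta$-extended program may also return, in lexicographic order, the real and imaginary parts of the roots of a monic complex polynomial that has degree less than $\delta$ or has the form $x^\ell-a$.*

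A program defines a semialgebraic map on the inputs for which its operations are applicable. Operation (c) provides square roots and eigenvalues of symmetric matrices. Spectral programs can therefore compute spectral and singular value decompositions. They can also solve linear systems and, by enumerating active sets, linear and convex quadratic programs. Any fixed number of steps of Algorithm 2.1 is a spectral program, for instance if zero eigenvalues are treated as positive in (S.1).

A program may be tailored to a reference problem, and its constants may include the exact solution of that problem. Using $(X,\lambda,S)$ as the iterate makes no difference, because the conversions to and from $(Z,\lambda)$ are Lipschitz continuous spectral programs.

Throughout, the reference problem satisfies the following conditions.

**Assumption 2.3** *The data $d^*=(\mathcal A,b,C)$ admit a solution $(X^*,\lambda^*,S^*)$ of (2) such that:*

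*(A.1) (Dual nondegeneracy) If $D\in\mathcal S^{n\times n}$, $\mathcal AD=0$ and $S^*D=0$, then $D=0$.*

*(A.2) (Primal nondegeneracy) If $X^*\mathcal A^Tv=0$, then $v=0$.*

These conditions are equivalent to the hypotheses of [17, Theorem 4.7], see [9, 14]. We put $Z^*=X^*-S^*$ and $w^*=(Z^*,\lambda^*)$. Proposition 3.2 will show that (3) has a unique solution $w(d)$ for $d$ near $d^*$.

**Definition 2.4** *Let $N(d,w)$ be defined near $(d^*,w^*)$, and write $e=\|w-w(d)\|$ and $e^+=\|N(d,w)-w(d)\|$. We call $N$*

*(a)* uniformly quadratic *if $e^+=O(e^2)$, and* uniformly superlinear *if $e^+=o(e)$, as $e\to0$, uniformly for $d$ in some neighbourhood of $d^*$;*

*(b)* stably superlinear at $d^*$ *if $e^+=o(e)$ as $(d,w)\to(d^*,w^*)$.*

A uniformly superlinear map is stably superlinear at every $d$ near $d^*$.

# 3 Reduced Formulation of the Optimality Conditions

This section eliminates the smooth part of (3), in the spirit of the cone reduction in [7]. Let $\pi_i$ be the eigenvalues of $Z^*$, and let $\alpha,\beta,\gamma$ index the positive, zero and negative ones. Thus $|\beta|=k$. Matrix blocks refer to a fixed orthonormal eigenbasis, whose columns with indices in $\beta$ form $U_*\in\mathbb R^{n\times k}$.

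For $Z$ near $Z^*$, let $\Pi(Z)$ be the part of $Z$ belonging to its $|\alpha|$ largest eigenvalues. Let $P(Z)$ be the spectral projector for the $k$ eigenvalues near zero, and put

$$U(Z):=P(Z)U_*\big(U_*^TP(Z)U_*\big)^{-1/2},\qquad B(Z):=U(Z)^TZU(Z).$$

These maps are analytic and are computed by spectral programs. Moreover,

$$Z_+=\Pi(Z)+U(Z)B(Z)_+U(Z)^T.$$

For $Y\in\mathcal S^{k\times k}$, define

$$G(d,w,Y):=\big(\mathcal A^T\lambda+X-Z-C,\ \mathcal AX-b\big),\quad\text{where } X=\Pi(Z)+U(Z)YU(Z)^T.$$

Then $G$ is analytic and $F(d,w)=G(d,w,B(Z)_+)$. For $q\in\mathcal S^{k\times k}$, we shall use the perturbed data

$$d_{t,q}:=\big(\mathcal A,\ b,\ C+t\,U_*qU_*^T\big). \tag{4}$$

**Lemma 3.1** *The derivative $\partial_wG(d^*,w^*,0)$ is nonsingular. Let $\omega(d,Y)=(Z(d,Y),\lambda(d,Y))$ be the resulting analytic solution of $G=0$, and put $T(d,Y):=Y-B(Z(d,Y))$. Then*

$$M:=\partial_YT(d^*,0)$$

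*is self-adjoint and positive definite, and $T(d_{t,q},Y)=MY+tq+O(t^2+\|Y\|^2)$ for each $q$.*

**Proof.** For a direction $(\Delta,v,Y)$ in the variables $(Z,\lambda,Y)$, put $D=\Pi'(Z^*)\Delta+U_*YU_*^T$ and $E=D-\Delta$. The operator $\Pi'(Z^*)$ multiplies the entry $(i,j)$ by

* $1$ if $i\in\alpha$ and $j\in\alpha\cup\beta$,
* $\pi_i/(\pi_i-\pi_j)$ if $i\in\alpha$ and $j\in\gamma$,
* $0$ if $i,j\notin\alpha$.

Hence $D_{\beta\beta}=Y$, and the pairs $(D,E)$ that occur are exactly those with

$$D_{\beta\gamma}=0,\quad D_{\gamma\gamma}=0,\quad E_{\alpha\alpha}=0,\quad E_{\alpha\beta}=0,\quad \pi_iE_{ij}=\pi_jD_{ij}\ \ (i\in\alpha,\ j\in\gamma). \tag{5}$$

The derivative of $Y-B(Z)$ in this direction is $E_{\beta\beta}$. The derivative of $G$ vanishes if and only if

$$\mathcal A^Tv+E=0,\qquad \mathcal AD=0. \tag{6}$$

Two solutions $(D,E,v)$ and $(\tilde D,\tilde E,\tilde v)$ of (5), (6) satisfy $D\bullet\tilde E=0$. In block form, this reads

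$$D_{\beta\beta}\bullet\tilde E_{\beta\beta}=2\sum_{i\in\alpha,\,j\in\gamma}\frac{|\pi_j|}{\pi_i}D_{ij}\tilde D_{ij}. \tag{7}$$

Suppose that $D_{\beta\beta}\bullet E_{\beta\beta}=0$. Then $D_{\alpha\gamma}=E_{\alpha\gamma}=0$, so $S^*D=0$ and $X^*E=0$. Assumption 2.3 gives $D=0$, $v=0$ and $E=0$.

For $Y=0$, this proves the nonsingularity of $\partial_wG$. For general $Y$ we have $MY=E_{\beta\beta}$, so (7) shows that $M$ is self-adjoint and positive definite.

Finally, the linearization of $G(d_{t,q},w,0)=0$ with respect to $t$ is solved by $D=0$, $v=0$, $E=U_*qU_*^T$. For this solution, $E_{\beta\beta}=q$. $\square$

We call $M$ the *reduced operator* of $d^*$. For any self-adjoint positive definite operator $M$ on $\mathcal S^{k\times k}$, let $Y_M(q)$ be the minimizer of $\frac12Y\bullet MY+q\bullet Y$ over $Y\succeq0$. It is the unique solution of

$$Y\succeq0,\qquad MY+q\succeq0,\qquad (MY+q)Y=0. \tag{8}$$

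The map $Y_M$ is Lipschitz continuous and positively homogeneous. The projection of $V$ onto the semidefinite cone in the norm $(Y\bullet MY)^{1/2}$ is $Y_M(-MV)$.

**Proposition 3.2** *For $d$ near $d^*$, equation (3) has a unique solution $w(d)=(Z(d),\lambda(d))$. It is Lipschitz continuous in $d$ and satisfies (A.1) and (A.2). Furthermore,*

$$Y_M(q)=\lim_{t\downarrow0}\frac1t\big(U_*^TZ(d_{t,q})U_*\big)_+ . \tag{9}$$

**Proof.** The solutions near $w^*$ are the points $\omega(d,Y)$ with $Y$ small and $Y=(Y-T(d,Y))_+$. By (8), this condition is equivalent to

$$Y=Y_M\big(T(d,Y)-MY\big). \tag{10}$$

For $d$ near $d^*$, the right-hand side is a contraction on a small ball. It therefore has a unique small fixed point $Y(d)$, which is Lipschitz in $d$. The solution set of (2) is convex, so an isolated solution is unique. Conditions (A.1) and (A.2) state the injectivity of linear maps that depend continuously on $d$, and hence they persist.

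Lemma 3.1 and (10) give $Y(d_{t,q})=tY_M(q)+O(t^2)$. Now (9) follows from $Y(d)=B(Z(d))_+$ and $B(Z)=U_*^TZU_*+O(\|Z-Z^*\|^2)$. $\square$

The reduced operator can be varied freely by perturbing the data.

**Lemma 3.3** *(a) For self-adjoint $\tilde M$ near $M$, there are data $d[\tilde M]$ with solution $w^*$ and reduced operator $\tilde M$. The map $\tilde M\mapsto d[\tilde M]$ is continuous, is computed by a spectral program, and satisfies $d[M]=d^*$.*

*(b) For $0\le j\le k$, every neighbourhood of $d^*$ contains data whose solution has deficiency $j$.*

**Proof.** (a) Let $\Gamma$ act as $M^{-1/2}\tilde M^{1/2}$ on the $\beta\beta$ block and as the identity on the other blocks. Put

$$d[\tilde M]:=\big(\mathcal A\Gamma,\ b,\ \Gamma^T\mathcal A^T\lambda^*+S^*\big).$$

Since $\Gamma X^*=X^*$, the point $w^*$ remains a solution. If $(D,E,v)$ solves (5), (6) for the new data, then $(\Gamma D,\Gamma^{-T}E,v)$ does so for the old data. The new reduced operator is therefore

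$$(M^{-1/2}\tilde M^{1/2})^TM(M^{-1/2}\tilde M^{1/2})=\tilde M.$$

(b) Add to $X^*$ a small positive multiple of the projector onto a $(k-j)$-dimensional subspace of $\ker Z^*$, and adjust $b$. $\square$

# 4 Closed Formulas for the Reduced Problem

In view of (9), we have to study limits of programs. The class of *limit formulas* is the smallest class of maps that contains the spectral programs and contains $x\mapsto\lim_{t\downarrow0}\Psi(x,t)$ whenever it contains $\Psi$. Limit formulas are semialgebraic. The class is preserved by rational substitutions in the input and by forming affine combinations of input and output.

Let $K\subset\mathbb R$ be a field. A real number, or a matrix, is *accessible over $K$* if its entries lie at the top of a tower

$$K=K_0\subset K_1\subset\dots\subset K_j\subset\mathbb R$$

of finite Galois extensions. For $\delta\ge5$, it is *$\delta$-accessible* if a second kind of step is also admitted: $K_{i+1}$ may be any real field between $K_i$ and a finite Galois extension of $K_i$ whose group has no subquotient isomorphic to the alternating group $\operatorname{Alt}(\delta)$.

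**Lemma 4.1** *Let $\Psi$ be a limit formula with constants in $K$, and let $x(s)$ have entries in $K(s)$. If $\Psi(x(s))$ has a finite limit as $s\downarrow0$, this limit is accessible over $K$. If $\Psi$ is a $\delta$-extended program instead, the limit is $\delta$-accessible.*

**Proof.** First let $\Psi$ be a program. Its intermediate results are semialgebraic functions of $s$. For small $s$, it therefore follows a single branch, and these results are real Puiseux series. Adjoining them successively gives fields $K(s)=L_0\subset\dots\subset L_j$.

After operation (c), the field $L_{i+1}$ is a splitting field over $L_i$, hence a Galois extension. After an extended operation with polynomial $g$, it lies in the splitting field of $(x^2+1)g\bar g$. The composition factors of the corresponding group are cyclic or have order at most $(\delta-1)!$. The simple group $\operatorname{Alt}(\delta)$ is therefore not a subquotient.

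For a field $L\supset K(s)$ of complex Puiseux series, let $L^\circ\subset\mathbb C$ consist of the limits of its bounded elements. This is the residue field for the valuation by order in $s$. We use the following standard theorem [20, Chapter II, Proposition 9.9]: if $L'/L$ is finite Galois and the residue characteristic is zero, then $L'^\circ/L^\circ$ is finite Galois, and its group is a subquotient of $\operatorname{Gal}(L'/L)$. Consequently,

$$K=L_0^\circ\subset\dots\subset L_j^\circ\subset\mathbb R$$

is a tower of the required kind, and it contains the limit.

For limit formulas, we use induction on the number of limits. Let $\Psi(x)=\lim_{t\downarrow0}\Psi'(x,t)$. The inequality $\|\Psi'(x(s),t)-\Psi(x(s))\|\le s$ holds for $0<t<t_0(s)$, where $t_0$ is positive and semialgebraic. Choose an integer $a$ with $s^a<t_0(s)$ for small $s$, and apply the induction hypothesis to $\Psi'(x(s),s^a)$. $\square$

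**Lemma 4.2** *Let $g\in K[x]$ have a nonreal root.*

*(a) If $g$ is an irreducible cubic, then no root of $g$ is accessible over $K$.*

*(b) If $g$ has $\delta\ge5$ distinct roots and its Galois group contains $\operatorname{Alt}(\delta)$, then no root of $g$ is $\delta$-accessible over $K$.*

**Proof.** We show that each step $K\subset K'$ of a tower preserves the hypothesis.

(a) A Galois extension containing one root of $g$ contains all of them. This is impossible for $K'\subset\mathbb R$, so $g$ remains irreducible.

(b) Over a Galois extension of $K$, the group of $g$ becomes a normal subgroup of the original group. It is thus trivial or contains $\operatorname{Alt}(\delta)$. If the extension is real, this subgroup contains complex conjugation and is nontrivial. If the group of the extension has no subquotient $\operatorname{Alt}(\delta)$, the extension cannot contain the splitting field of $g$, so the subgroup is again nontrivial. Over an intermediate field, the group of $g$ is at least as large. $\square$

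We associate with $M$ the positive definite quartic form

$$f_M(u):=uu^T\bullet M(uu^T).$$

By (8), a solution of the form $Y_M(q)=uu^T$ satisfies

$$\tfrac14\nabla f_M(u)+qu=0. \tag{11}$$

Suppose that $k=2$ and that $f_M$ is not the square of a quadratic form. Then $f_M$ is a product of two nonproportional positive definite quadratic forms. Diagonalizing them simultaneously and rescaling gives, after a congruence,

$$f_M(u)=u_1^4+2c\,u_1^2u_2^2+u_2^4,\qquad c>1.$$

Comparison of coefficients then yields

$$Y\bullet MY=Y_{11}^2+Y_{22}^2+2aY_{11}Y_{22}+2(c-a)Y_{12}^2,\qquad |a|<1. \tag{12}$$

**Lemma 4.3** *Let $k=2$, and suppose that $f_M$ is not a square. Let $K\subset\mathbb R$ be a finitely generated field containing the coefficients of $M$. Then there are a finite real extension $K'$ of $K$ and a matrix $q$ over $K'$ such that $Y_M(q)$ is not accessible over $K'$.*

**Proof.** Choose $K'$ so that the congruence leading to (12) is defined over $K'$. We may then assume (12).

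For $q=\operatorname{diag}(-1,1)$, the solution of (8) is $Y=\operatorname{diag}(1,0)$, with $MY+q=\operatorname{diag}(0,1+a)$. For nearby $q$, both matrices remain nonzero. Thus $Y_M(q)=uu^T$, and $x:=u_2/u_1=Y_{12}/Y_{11}$ is small. By (11), the vectors $\nabla f_M(u)$ and $qu$ are parallel, which gives

$$q_{12}(1-x^4)+(q_{22}-cq_{11})x+(cq_{22}-q_{11})x^3=0. \tag{13}$$

Since $K'$ is finitely generated, the algebraic numbers in it form a number field. Let $p$ be a large prime that is unramified in this number field, and put

$$\sigma=\frac p{p+1},\qquad \rho=\frac p{(p+1)^2},\qquad g(x)=x^3+\rho\sigma x^2+\sigma x+\rho.$$

Eisenstein's criterion at a prime above $p$ shows that $g$ has no root in the number field. Hence $g$ is irreducible over $K'$. Since $g'>0$ on $\mathbb R$, it has two nonreal roots.

Now

$$(1-\rho x)g(x)=\rho(1-x^4)+(\sigma-\rho^2)x+(1-\rho^2\sigma)x^3.$$

As $c^2\ne1$, there is a unique $q$ for which the left-hand side of (13) equals $(1+c)(1-\rho x)g(x)$. It has entries in $K'$ and tends to $\operatorname{diag}(-1,1)$ as $p\to\infty$. For large $p$, the small number $x=Y_{12}/Y_{11}$ differs from $1/\rho$ and is therefore a root of $g$. Lemma 4.2 (a) completes the proof. $\square$

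Call $M$ *isotropic* if there are $P\succ0$ and $\kappa\in\mathbb R$ such that

$$Y\bullet MY=\operatorname{tr}(PYPY)+\kappa\,(\operatorname{tr}PY)^2\qquad\text{for all }Y. \tag{14}$$

For $k\le1$, every positive definite $M$ is isotropic. For $k\ge2$, isotropy forces the discriminant of $f_M(u_1,u_2,0,\dots,0)$ to vanish, so the isotropic operators lie in a proper algebraic subset.

**Theorem 4.4** *For a self-adjoint positive definite operator $M$ on $\mathcal S^{k\times k}$, the following statements are equivalent:*

*(a) $M$ is isotropic.*

*(b) $Y_M$ is computed by a spectral program.*

*(c) $Y_M$ is a limit formula.*

**Proof.** Assume (a). A congruence gives $P=I$, and an orthogonal congruence makes $q$ diagonal. The problem is then invariant under sign changes of the coordinates, so its unique solution is diagonal. This solution is found from a convex quadratic program in $k$ variables. Thus (b) holds, and (b) clearly implies (c).

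Let $\mathcal C$ be the class of operators, of all orders, that satisfy (c). We show in four steps that they are isotropic.

*Step 1: Closure properties.* The class $\mathcal C$ is invariant under congruences. It is closed under inversion, because (8) gives

$$Y_{M^{-1}}(q)=MY_M(-Mq)-Mq.$$

It is also closed under restriction to the matrices with range in a given subspace. To see this, let $M'$ represent the restriction of $Y\bullet MY$ to a leading block. We claim that

$$Y_{M'}(q)\oplus0=\lim_{t\downarrow0}Y_M\big(q\oplus t^{-1}I\big).$$

Comparing the objective value with that of $Y=0$ shows that the minimizers on the right are bounded and that their trailing block has trace $O(t)$. Every accumulation point is therefore supported on the leading block. Comparison with $Y_{M'}(q)\oplus0$ shows that it is optimal there, which proves the claim.

*Step 2: The quartic form is a square.* Let $M\in\mathcal C$ and $k\ge2$. By Step 1 and Lemmas 4.1 and 4.3, the function $\sqrt{f_M}$ is a quadratic form on every plane. It satisfies the parallelogram law and is thus a positive definite quadratic form on $\mathbb R^k$. After a congruence, $f_M(u)=\|u\|^4$. Under this normalization, we prove that

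$$Y\bullet MY=\nu(\operatorname{tr}Y)^2+(1-\nu)\operatorname{tr}Y^2\quad\text{for some }\nu. \tag{15}$$

Positive definiteness then forces $\nu<1$, and (a) follows. For $k=2$, the form $Y\bullet MY-(\operatorname{tr}Y)^2$ vanishes on matrices of rank one. It is therefore a multiple of $\det Y$, which gives (15).

*Step 3: Order three.* The quadratic forms on $\mathcal S^{3\times3}$ that vanish on matrices of rank one form a space of dimension $21-15=6$. This space is spanned by the entries of the adjugate. Hence

$$Y\bullet MY=(\operatorname{tr}Y)^2+R\bullet\operatorname{adj}Y$$

for some symmetric $R$. Diagonalizing $R$ by an orthogonal congruence gives

$$Y\bullet MY=\sum_{i,j}H_{ij}Y_{ii}Y_{jj}+2\sum_{i<j}(1-H_{ij})Y_{ij}^2,$$

where $H\succ0$ has unit diagonal. For $M^{-1}$, the coefficients $H_{ij}$ and $1-H_{ij}$ are replaced by $(H^{-1})_{ij}$ and $(1-H_{ij})^{-1}$.

Let $\hat H$ be the leading $2\times2$ block of $H$. The leading block of $H^{-1}$ is $\hat H^{-1}+zz^T$, where $z$ is a positive multiple of $\hat H^{-1}(H_{13},H_{23})^T$. With $h=(1-H_{12}^2)^{-1}$, we obtain

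$$f_{M^{-1}}(v_1,v_2,0)=(h+z_1^2)v_1^4+2(h+z_1z_2)v_1^2v_2^2+(h+z_2^2)v_2^4.$$

Since $M^{-1}\in\mathcal C$, this form is a square. Therefore

$$0=(h+z_1^2)(h+z_2^2)-(h+z_1z_2)^2=h(z_1-z_2)^2.$$

It follows that $H_{13}=H_{23}$. By symmetry, all off-diagonal entries of $H$ agree, which is (15).

*Step 4: Higher orders.* By Steps 1 and 3, formula (15) holds on the matrices with range in any three-dimensional subspace $V$, with some constant $\nu_V$. Two such subspaces that share a plane have the same constant. Any two can be joined by a chain of subspaces in which neighbours share a plane, so $\nu_V$ does not depend on $V$.

Thus (15) holds for all matrices $uu^T+vv^T$. The matrices $uu^T$ span $\mathcal S^{k\times k}$, and polarization gives (15) everywhere. $\square$

**Corollary 4.5** *Let $h_{ij}=h_{ji}>0$. The projection onto the semidefinite cone in the norm $(\sum_{i,j}h_{ij}Y_{ij}^2)^{1/2}$ is computed by a spectral program if and only if the matrix $(h_{ij})$ has rank one.*

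**Proof.** On a coordinate plane, $f_M$ equals $h_{ii}u_i^4+2h_{ij}u_i^2u_j^2+h_{jj}u_j^4$. This is a square only if $h_{ij}^2=h_{ii}h_{jj}$. Conversely, these equalities give (14) with $P=\operatorname{diag}(\sqrt{h_{ii}})$ and $\kappa=0$. $\square$

The obstruction in Lemma 4.3 disappears once cube roots are admitted. For extended programs, we need the full Galois group of (11). Put

$$\delta_k:=\frac{3^k-1}2.$$

This is the eigenvector count of [8] for quartic forms. We follow the method of Harris [15], which identifies the Galois group over the complex rational function field with the monodromy group, and then establishes double transitivity and the existence of a transposition.

**Proposition 4.6** *Let $k\ge3$, and let $K\subset\mathbb R$ be finitely generated. Every nonempty open set of self-adjoint positive definite operators contains an $M$ such that, for some $q$, the matrix $Y_M(q)$ is not $\delta_k$-accessible over $K(M,q)$.*

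**Proof.** Every quartic form equals $f_M$ for some $M$. We first consider (11) for complex quartic forms $f$.

*Number of solutions.* For $f=\sum u_i^4$ and $q=-I$, there are $3^k$ simple solutions, which is the Bézout bound. A generic system therefore has exactly $\delta_k$ pairs $\pm u$ of nonzero solutions. We claim that the monodromy group on these pairs is the full symmetric group. It suffices to prove this with $q=-I$ fixed.

*Double transitivity.* If $u\ne0$ and $\mu u\ne0$ are solutions, then $\mu^2=1$. Distinct pairs are thus represented by linearly independent vectors $u,v$. For such vectors, the linear map $f\mapsto(\nabla f(u),\nabla f(v))$ is onto. Indeed, in coordinates with $u=e_1$ and $v=e_2$, its components are nonzero multiples of distinct coefficients of $f$.

The triples $(f,u,v)$ with independent solutions $u,v$ therefore form an affine bundle over an irreducible variety. This bundle is irreducible, and so the monodromy group is doubly transitive.

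*A transposition.* Take $f=\sum_{i,j}H_{ij}u_i^2u_j^2$, where the symmetric matrix $H$ has the entries

$$H_{11}=1,\quad H_{22}=2,\quad H_{12}=1-z,\quad H_{jj}=1,\quad H_{2j}=\varepsilon\quad(j\ge3),$$

and zeros elsewhere. The solutions with support $I$ satisfy $u_i^2=y_i$, where $H_{II}y=(1,\dots,1)^T$.

For $\varepsilon=z=0$, every $H_{II}$ is nonsingular. The only vanishing component is then $y_2$, for the sets $I\supseteq\{1,2\}$. Fix a small $\varepsilon>0$. For these sets and $z=0$, subtracting the first two equations gives

$$y_2=-\varepsilon\sum_{j\in I,\ j\ge3}y_j,$$

which is nonzero unless $I=\{1,2\}$. For $I=\{1,2\}$, we have $y_2=z/\det H_{II}$. A small loop around $z=0$ therefore exchanges the two pairs with support $\{1,2\}$ and fixes all other pairs. This proves the claim.

*Real data.* Choose $M$ in the given open set so that $f_M(u_1,u_2,0,\dots,0)$ is not a square. For the moment, use coordinates in which the restriction of $M$ to the leading block is (12), and take $q=\operatorname{diag}(-1,1,r,\dots,r)$. Divide the last $k-2$ equations of (11) by $r$ and let $r\to\infty$. The limiting system is

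$$u_1(u_1^2+cu_2^2-1)=0,\qquad u_2(u_2^2+cu_1^2+1)=0,\qquad u_3=\dots=u_k=0.$$

It has nine distinct solutions, all of which are simple. They include $e_1$ and solutions with $u_1^2=-u_2^2=1/(1-c)$, for which $u_1u_2$ is not real. All of them persist for large $r$.

For the real solution $u$ near $e_1$, the matrix $M(uu^T)+q$ annihilates $u$. It is positive definite on $\operatorname{span}(e_2,\dots,e_k)$ for large $r$, since its $(2,2)$ entry tends to $1+a>0$. Hence it is positive semidefinite, and $Y_M(q)=uu^T$. These properties hold on an open set of pairs $(M,q)$.

Return to the original coordinates, and choose $(M,q)$ in this open set with coefficients that are algebraically independent over $K$. Let $\ell$ be a rational linear form that separates the $\delta_k$ matrices $uu^T$ obtained from (11). The polynomial

$$\prod_{\pm u}\big(x-\ell(uu^T)\big)$$

has coefficients in $K(M,q)$. Its Galois group contains the monodromy group and is therefore symmetric. It has a nonreal root, because $\ell$ separates conjugate matrices. Since $\ell(Y_M(q))$ is one of its roots, Lemma 4.2 (b) applies. $\square$

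# 5 Local Convergence Analysis

We begin with the positive result. For $k=1$, the map $F$ has two smooth pieces, and Algorithm 2.1 is a piecewise smooth Newton method in the sense of [18].

**Theorem 5.1** *Let Assumption 2.3 hold with $k\le1$. There is $c>0$ such that, for all $(d,w^0)$ near $(d^*,w^*)$ and all choices in (S.1), two steps of Algorithm 2.1 are well defined and*

$$\|w^2-w(d)\|\le c\,\|w^0-w(d)\|^2.$$

**Proof.** For $k=0$, the map $F$ is analytic with nonsingular derivative, and the assertion is classical.

Let $k=1$, and put $F_\theta(d,w):=G(d,w,\theta B(Z))$ for $\theta\in\{0,1\}$. Then $F=F_0$ where $B(Z)\le0$, and $F=F_1$ where $B(Z)\ge0$. Each step of the algorithm is a Newton step for a piece that is active at the current point. At $(d^*,w^*)$, the rank-one determinant formula gives

$$\det\partial_wF_1=M\det\partial_wF_0\ne0.$$

Each piece therefore has a smooth zero $w_\theta(d)$, near which its Newton step is uniformly quadratic. All constants below are uniform in $d$.

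Let $y_\theta$ be the value of $B$ at $w_\theta(d)$. Then

$$w_0(d)=\omega(d,0),\quad y_0=-T(d,0),\qquad w_1(d)=\omega(d,y_1),\quad T(d,y_1)=0.$$

Thus $y_0=T(d,y_1)-T(d,0)$. Since $\partial_YT$ is close to $M>0$, the numbers $y_0$ and $y_1$ have the same sign and comparable size. Moreover, $\|w_0(d)-w_1(d)\|=O(|y_1|)$. The solution $w(d)$ equals $w_1(d)$ if $y_1\ge0$ and $w_0(d)$ otherwise.

Put $e_j=\|w^j-w(d)\|$, and call a piece *correct* if its zero is $w(d)$. A step with a correct piece gives $e_{j+1}=O(e_j^2)$. If an incorrect piece $\theta$ is active at $w^j$, then $y_1\ne0$ and $B(Z^j)y_1\le0$, so $|y_1|=O(e_j)$. In that case,

$$w^{j+1}=w_\theta(d)+O(e_j^2),\qquad e_{j+1}=O(|y_1|+e_j^2)=O(e_j). \tag{16}$$

The assertion follows if at least one of the two steps uses a correct piece.

If both use the incorrect piece, then $B(Z^1)=y_\theta+O(e_0^2)$ and $B(Z^1)y_\theta\le0$. Hence $|y_1|=O(e_0^2)$, and (16) gives $e_2=O(e_1)=O(e_0^2)$. $\square$

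The next theorem characterizes the weaker property from Definition 2.4 (b).

**Theorem 5.2** *Let Assumption 2.3 hold. A spectral program that is stably superlinear at $d^*$ exists if and only if the reduced operator $M$ is isotropic.*

*If $M$ is not isotropic, then every spectral program $N$ defined near $(d^*,w^*)$ admits $q$ and $c>0$ such that*

$$\|N(d_{t,q},w^*)-w(d_{t,q})\|\ge ct\qquad\text{for all small }t>0, \tag{17}$$

*although $\|w^*-w(d_{t,q})\|=O(t)$.*

**Proof.** Suppose that (17) fails for every $q$ and $c$. Its left-hand side is semialgebraic in $t$ and is therefore $o(t)$ for every $q$. Let $Z_N$ denote the matrix component of $N$. By (9),

$$Y_M(q)=\lim_{t\downarrow0}\frac1t\big(U_*^TZ_N(d_{t,q},w^*)U_*\big)_+. \tag{18}$$

Thus $Y_M$ is a limit formula, and $M$ is isotropic by Theorem 4.4. This proves the second assertion and the necessity in the first.

Conversely, let $M$ be isotropic, and put $H=\partial_wG(d^*,w^*,0)$. Define $N(d,w)$ by

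$$\begin{aligned}
Y&=B(Z)_+, & (\tilde Z,\tilde\lambda)&=w-H^{-1}G(d,w,Y),\\
Y^+&=Y_M\big(Y-B(\tilde Z)-MY\big), & N(d,w)&=w-H^{-1}G(d,w,Y^+).
\end{aligned} \tag{19}$$

By Theorem 4.4, this is a spectral program.

Let $(d,w)\to(d^*,w^*)$ and $e=\|w-w(d)\|$. Then $Y=Y(d)+O(e)$, and hence $w=\omega(d,Y)+O(e)$. Since $\partial_wG\to H$, we get $(\tilde Z,\tilde\lambda)=\omega(d,Y)+o(e)$. Since $\partial_YT\to M$, the argument of $Y_M$ in (19) equals

$$T(d,Y(d))-MY(d)+o(e).$$

Now (10) gives $Y^+=Y(d)+o(e)$. Therefore $N(d,w)=\omega(d,Y^+)+o(e)=w(d)+o(e)$. $\square$

The two preceding theorems yield our main result.

**Theorem 5.3** *Under Assumption 2.3, the following statements are equivalent:*

*(a) $\operatorname{rank}X^*+\operatorname{rank}S^*\ge n-1$.*

*(b) Two steps of Algorithm 2.1 are uniformly quadratic.*

*(c) Some spectral program is uniformly superlinear.*

**Proof.** Theorem 5.1 shows that (a) implies (b), and (b) implies (c). A program as in (c) is stably superlinear at $d[\tilde M]$ for every $\tilde M$ near $M$. By Lemma 3.3 and Theorem 5.2, all these operators are isotropic. This is impossible for $k\ge2$. $\square$

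For larger deficiencies, much stronger operations do not change the conclusion.

**Theorem 5.4** *Let Assumption 2.3 hold with $k\ge3$. Then no $\delta_k$-extended program is uniformly superlinear, where $\delta_k=(3^k-1)/2$.*

**Proof.** Suppose that $N$ is such a program. Then (18) holds with the reference data $d[\tilde M]$, for every $\tilde M$ near $M$ and every $q$. By Lemma 3.3, the expression under the limit is computed from $(\tilde M,q,t)$ by a single $\delta_k$-extended program. Let $K$ be the field generated by its constants. Lemma 4.1 shows that $Y_{\tilde M}(q)$ is always $\delta_k$-accessible over $K(\tilde M,q)$. This contradicts Proposition 4.6. $\square$

We finally determine how the work must grow when the accuracy increases. Assign cost $1$ to operations (a) and (b) of Definition 2.2, and cost $\ell^2$ to operation (c) in degree $\ell$. The cost of a program is the largest total cost along a branch.

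**Theorem 5.5** *Let Assumption 2.3 hold with $k\ge2$. Fix $\eta>0$ and a sufficiently small open neighbourhood $\mathcal U$ of $d^*$. There is $c>0$ with the following property for all small $\varepsilon>0$. If a spectral program $N$, whose only constants are $0$ and $1$, satisfies*

$$d\in\mathcal U,\quad\|w-w(d)\|\le\varepsilon\quad\Longrightarrow\quad\|N(d,w)-w(d)\|\le\varepsilon^{1+\eta},$$

*then its cost is at least $c\log\log(1/\varepsilon)$. The program may depend on $\varepsilon$.*

**Proof.** By Lemma 3.3, the set $\mathcal U$ contains an instance of deficiency $2$ for which $f_M$ is not a square. Within a rational box contained in $\mathcal U$, the corresponding tuples $(d^*,w^*,U_*,M)$ form a nonempty semialgebraic set defined over $\mathbb Q$. This set has a real algebraic point, which we take as the new reference problem.

Lemma 4.3 provides a real number field $K'$, containing all these data, and a matrix $q$ over $K'$ such that $Y_M(q)$ is not accessible over $K'$. Fix integers $j\ge1/\eta$ and $L\ge1$ and a rational $t_0>0$ such that

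$$d_{t,q}\in\mathcal U,\qquad\|w^*-w(d_{t,q})\|\le Lt\qquad(0<t\le t_0).$$

Let $N$ have cost at most $\tau$, where $\tau\ge1$, and consider the branch that it follows on the input $(d_{\varepsilon/L,q},w^*)$. Let $J$ be the set of all $t\in(0,t_0]$ for which $(d_{t,q},w^*)$ follows this branch and

$$\|N(d_{t,q},w^*)-w(d_{t,q})\|\le(Lt)^{1+1/j}.$$

Then $\varepsilon/L\in J$. If $\inf J=0$, the semialgebraic set $J$ would contain an interval $(0,t_1)$. Formula (18) would hold, and Lemma 4.1 would make $Y_M(q)$ accessible over $K'$. Hence $\inf J>0$.

The set $J$ has an existential description with $O(\tau)$ variables and $O(\tau)$ integer polynomials of bounded degree and coefficient size. Indeed, we introduce a variable for each intermediate result and describe operation (c) by expanding the product of its linear factors. The fixed algebraic numbers and the conditions (2) add a formula of constant size.

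Quantifier elimination [5, Theorem 14.16] converts such a description into sign conditions on univariate integer polynomials whose coefficients have bit size $2^{O(\tau)}$. The number $\inf J$ is a positive root of one of these polynomials. Cauchy's root bound gives

$$\varepsilon/L\ \ge\ \inf J\ \ge\ 2^{-2^{O(\tau)}},$$

and the assertion follows. $\square$

# 6 Illustrative Examples

The first example lies on the positive side of Theorem 5.3.

**Example 6.1** The program from [1] that is treated in [17, Example 5.1] has the nondegenerate solution $X^*=\operatorname{diag}(1,0,0)$, $S^*=\operatorname{diag}(0,0,1)$. Here $k=1$. By Theorem 5.1, two Newton steps reduce the error quadratically with one constant for all nearby data, however close to zero an eigenvalue of $Z(d)$ may be.

In the second example, a uniform rate would solve the classical problem of doubling the cube.

**Example 6.2** Let $n=m=6$ and $\mu>0$, and consider

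$$\begin{aligned}
\min\quad&\tfrac12X_{44}+\tfrac12X_{55}+\mu X_{66}+t\,(13X_{22}-32X_{23}+7X_{33})\\
\text{s.t.}\quad&X_{11}=1,\quad X_{12}=X_{13}=0,\\
&X_{14}=X_{22},\quad X_{15}=X_{33},\quad X_{16}=X_{23},\quad X\succeq0.
\end{aligned}$$

For $t=0$, a solution is

$$X^*=e_1e_1^T,\qquad\lambda^*=0,\qquad S^*=\operatorname{diag}(0,0,0,\tfrac12,\tfrac12,\mu),$$

so $k=2$. The homogeneous constraints force every matrix supported on the leading $3\times3$ block to vanish, which is (A.1). Each constraint involves a different entry of the first row, which gives (A.2). From (7), we find

$$Y\bullet MY=Y_{11}^2+Y_{22}^2+2\mu Y_{12}^2,\qquad q=\begin{pmatrix}13&-16\\-16&7\end{pmatrix}.$$

Take $\mu=3$ and $\xi=\sqrt[3]2$. Equation (13) becomes $8(2x+1)(x^3-2)=0$, and direct substitution verifies (8) with

$$Y=(3\xi^2-2\xi-1)\begin{pmatrix}1&\xi\\\xi&\xi^2\end{pmatrix},\qquad MY+q=(3+6\xi-\xi^2)\begin{pmatrix}\xi^2&-\xi\\-\xi&1\end{pmatrix}.$$

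Both scalar factors are positive. Hence $Y=Y_M(q)$, and $Y_{12}/Y_{11}=\sqrt[3]2$ is not accessible over $\mathbb Q$.

Now start any spectral program with rational constants at the exact solution for $t=0$. By Lemma 4.1 and the argument leading to (18), its error for the perturbed problem is at least $ct$ for small $t>0$, with some $c>0$. The error at the starting point was already $O(t)$.

For $\mu=1$, the operator $M$ is the identity, and (19) is stably superlinear. Even then no spectral program is uniformly superlinear, since every nearby $\mu\ne1$ gives a nonisotropic operator.

# 7 Final Remarks

At a nondegenerate solution, two steps of the method of Kanzow and Nagel are uniformly quadratic whenever any spectral program is uniformly superlinear. This happens exactly when the deficiency is at most one.

The negative results concern the reduction of the error by a step of bounded cost. They are compatible with quadratic convergence on each fixed problem and with uniform bounds of order $\log\log(1/\varepsilon)$ on the total work. Any prescribed contraction factor can also be reached uniformly, by replacing $Y_M$ in (19) with sufficiently many projected gradient steps started at $Y$. The factor cannot tend to zero while the work stays bounded.

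We have not treated transcendental operations. We also do not know whether the degree $(3^k-1)/2$ in Theorem 5.4 is optimal. Its proof uses only solutions of rank one, and solutions of intermediate rank may force a larger degree.
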